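# Fixed Quantizers for Coherent Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the capacity per unit-energy of the memoryless Rayleigh-fading channel whose output is quantized, sample by sample, to $K$ levels, when the fading is revealed to the decoder but not to the quantizer. We show that this knowledge increases the capacity per unit-energy for every $K\ge2$, but only slightly: for one-bit quantizers, and for all sufficiently large $K$, it is worth less than one additional quantization level. We determine the exact asymptotics of the gain, which is of order $1/K^2$. In contrast, revealing the present fading sample to the quantizer alone reduces the quantization loss from order $1/K$ to order $1/K^2$.

## I. Introduction

We ask how much a receiver gains from knowing the fading when this knowledge reaches its decoder but not its analog-to-digital converter (ADC). This is the usual arrangement, since channel estimates are formed digitally, after the ADC. Our figure of merit is the capacity per unit-energy [1], which governs communication at low signal-to-noise ratio.

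Without quantization, the capacity per unit-energy of the Rayleigh-fading channel is the same whether or not the receiver knows the fading [2], [3]. Koch and Lapidoth [4], [5] showed that a one-bit quantizer separates the two cases: the coherent channel suffers no loss, whereas the noncoherent channel does. Their coherent receiver uses the fading twice, once to set the threshold and once to decode. This leaves open which of the two uses matters.

Coherent decoding behind particular fixed quantizers has been studied before. Taking the signs of the real and imaginary parts retains the fraction $2/\pi$ [6], and phase quantizers with phase-shift keying are treated in [7]. High-resolution quantization for a fixed pair of hypotheses is analyzed in [8]. Here we optimize over all quantizers with $K$ levels and over all signal amplitudes. The amplitudes that turn out to be best grow with $K$, so an analysis for fixed hypotheses does not apply.

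One might expect the decoder's knowledge to be valuable, since it removes the uncertainty about the signal that was received. We show that it is not. It increases the retained fraction of the unquantized capacity per unit-energy by $(\gamma+o(1))/K^2$, for an explicit constant $0<\gamma<0.78$. By comparison, one more quantization level gives the noncoherent receiver $(2+o(1))/K^2$. For large $K$, the gain is asymptotically achieved by on-off keying and a quantizer that discards the phase. A quantizer that knows the fading, on the other hand, is as good as a noncoherent one with about twice as many bits when $K$ is large, even if the decoder is uninformed.

Section II defines the channel and the receivers. Section III states the main result, and Section IV treats the informed quantizer. The proofs are in Sections V and VI.

## II. Channel Model and Capacity per Unit-Energy

The input $x_k\in\mathbb C$ produces the unquantized output
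$$\tilde Y_k=H_kx_k+Z_k,\qquad k\in\mathbb Z,$$
where the $H_k\sim\mathcal{CN}(0,1)$ and the $Z_k\sim\mathcal{CN}(0,\sigma^2)$ are all independent. The inputs are subject to an average-power constraint. The transmitter does not know the fading and has no feedback. A *$K$-level quantizer* is a Borel function $g$ with values in $\{1,\dots,K\}$; one bit corresponds to $K=2$. We omit time indices and distinguish three receivers.

- *Noncoherent:* $Y=g(\tilde Y)$, and the decoder observes $Y$.
- *Informed decoder:* $Y=g(\tilde Y)$, and the decoder observes $(Y,H)$.
- *Informed quantizer:* $Y=g(\tilde Y,H)$, and the decoder observes $Y$.

The unquantized capacity per unit-energy is $1/\sigma^2$. Let $\eta_{\rm nc}(K)$, $\eta_{\rm dec}(K)$ and $\eta_{\rm qu}(K)$ be the fractions of it that these receivers retain with the best $K$-level quantizer. (If both the quantizer and the decoder are informed, the fraction is one [4].) Writing $s=|\xi|^2/\sigma^2$, we have by [1, Th. 3]
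$$\eta_{\rm dec}(K)=\sup_{\xi\ne0,\,g}\frac Js,\qquad J\triangleq D\bigl(P_{Y|H,X=\xi}\,\big\|\,P_{Y|H,X=0}\,\big|\,P_H\bigr).\tag{1}$$
The same formula, with $J$ replaced by $D(P_{Y|X=\xi}\|P_{Y|X=0})$, gives $\eta_{\rm nc}(K)$ and $\eta_{\rm qu}(K)$. Logarithms are natural.

Our benchmark is the noncoherent receiver. Define
$$c_1=0,\qquad c_{K+1}=e^{c_K-1},\qquad \lambda_K=1-c_K.$$
An elementary argument, included in Section V-A, shows that
$$\eta_{\rm nc}(K)=c_K.\tag{2}$$
The value $c_2=1/e$ appears in [4] as a bound for large $|\xi|$. The increments
$$\frac1{\lambda_{K+1}}-\frac1{\lambda_K}=\frac1{1-e^{-\lambda_K}}-\frac1{\lambda_K}$$
lie in $(1/2,1)$ and tend to $1/2$. Hence
$$\frac1K\le\lambda_K<\frac2K,\qquad K\lambda_K\to2,\qquad K^2(c_{K+1}-c_K)\to2.\tag{3}$$

## III. Main Result

We call a quantizer *radial*, with thresholds $0=\tau_1<\dots<\tau_K<\tau_{K+1}=\infty$, if it produces $j$ when
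$$\tau_j\le\frac{|\tilde Y|^2}{\sigma^2+|\xi|^2}<\tau_{j+1}.$$
Let $G$ be standard Gaussian, and let $U$ be independent of $G$ and uniform on $[0,1]$. With $h(\cdot)$ denoting differential entropy, define
$$\Psi(d)=h(G+dU)-\log d,\qquad F(A)=\int_0^\infty e^{-r}\,\Psi\Bigl(\sqrt{2Ae^r/r}\Bigr)\,dr,$$
and
$$\gamma=\sup_{A>0}\frac{1-F(A)}{A}.$$

**Theorem 1.** *For the channel of Section II with an informed decoder, the following hold.*

1) *For every $K\ge2$,*
$$\eta_{\rm dec}(K)\ge\eta_{\rm nc}(K)+\frac{c_K^3}{288K^2},$$
*and the supremum in (1) is not approached as $|\xi|\to\infty$.*

2) *We have*
$$\lim_{K\to\infty}K^2\bigl(\eta_{\rm dec}(K)-\eta_{\rm nc}(K)\bigr)=\gamma,\qquad 0<\gamma<0.78.$$
*The limit is approached by radial quantizers with $s$ proportional to $K^2$. Moreover, there is an $\epsilon_1>0$ such that, for all sufficiently large $K$, every quantizer has $J/s<\eta_{\rm nc}(K)$ whenever $s<\epsilon_1K^2$.*

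3) *For one-bit quantizers, $1/e<\eta_{\rm dec}(2)<1/2$.*

*Proof:* See Section V. ∎

**Corollary 1.** *For $K=2$ and for all sufficiently large $K$,*
$$\eta_{\rm nc}(K)<\eta_{\rm dec}(K)<\eta_{\rm nc}(K+1).$$
*Furthermore, there is an integer $m$ such that $\eta_{\rm dec}(K)\le\eta_{\rm nc}(K+m)$ for every $K$.*

*Proof:* The first claim follows from Theorem 1, (3), and $c_3>0.53$. The second follows from the first, because $\eta_{\rm dec}$ and $\eta_{\rm nc}$ are nondecreasing. ∎

Informally, Part 2) is decided by a close contest between two strategies. With weak signals, the quantizer should minimize the mean-squared error in the plane. Its cells are then asymptotically hexagonal, and the fraction lost is about
$$4\pi\cdot\frac5{18\sqrt3}\cdot\frac1K=\frac{2.015\ldots}K.$$
With strong on-off signals and a radial quantizer, the fraction lost is about $2/K$, whether or not the decoder is informed. If the normalized second moment $5/(18\sqrt3)$ of the hexagon were replaced by that of the disc, $1/(2\pi)$, the two constants would coincide. The second strategy thus wins because discs do not tile the plane. For small $K$ weak signals can beat the noncoherent receiver: for instance, $2/\pi>c_4\approx0.626$.

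Theorem 1 also limits what channel estimation can achieve. Suppose that the fading has $\mathcal{CN}(0,1)$ marginals but arbitrary memory, and that the $K$-level quantizers may vary with time but are chosen in advance. Revealing the fading to the decoder and comparing with the all-zero input gives
$$I(X^n;Y^n)\le I(X^n;Y^n|H^n)\le\frac{\eta_{\rm dec}(K)}{\sigma^2}\sum_{k=1}^n\mathsf E\bigl[|X_k|^2\bigr].$$
For the values of $K$ in the first claim of Corollary 1, fading memory is therefore also worth less than one level.

We do not determine $\eta_{\rm dec}(K)$ exactly for any fixed $K\ge2$, nor whether one extra level suffices for every $K$. Rough numerical estimates, which we neither prove nor use, give $\gamma\approx0.4$ and $\eta_{\rm dec}(2)\approx0.38$.

## IV. Informing the Quantizer Instead

Let $\mathsf D_K$ be the least mean-squared error of a $K$-level quantizer for a unit-variance Laplace random variable. Then $\mathsf D_2=1/2$, and $K^2\mathsf D_K\to9/2$ by [9, Th. 6.2].

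**Theorem 2.** *For the channel of Section II with an informed quantizer, and for every $K\ge2$,*
$$\frac1{32eK^2}\le1-\eta_{\rm qu}(K)\le\mathsf D_K.$$

*Proof:* See Section VI. ∎

For one bit, the three receivers are thus strictly ordered:
$$\frac1e=\eta_{\rm nc}(2)<\eta_{\rm dec}(2)<\frac12\le\eta_{\rm qu}(2)<1.$$
Neither use of the fading suffices on its own for the lossless result of [4].

## V. Proof of Theorem 1

### A. Preliminaries

Unless stated otherwise, probabilities and information quantities are conditional on $X=\xi$. Set
$$V=\frac{\tilde Y}{\sqrt{\sigma^2+|\xi|^2}},\qquad R=|V|^2,\qquad W=\sqrt{1+s}\,\frac{H\xi}{|\xi|}.$$
Then $Y$ is a function of $V$, the variable $R$ is unit-mean exponential, and
$$W=\sqrt s\,V+N$$
with $V$ and $N$ independent and $\mathcal{CN}(0,1)$. The law of $V$ given $X=0$ has density $(1+s)e^{-sR}$ with respect to its law given $X=\xi$.

Let $p_i=\Pr(Y=i|X=\xi)$ and $q_i=\Pr(Y=i|X=0)$. We discard cells of measure zero, which can only strengthen the upper bounds below. Put
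$$t_i=\frac1{1+s}\log\frac1{q_i}\ge0.$$
Given $X=0$, the output $Y$ is independent of the fading. Therefore
$$J=(1+s)\mathsf E[t_Y]-H(Y|W)=D(p\|q)+I(Y;W).\tag{4}$$

*Radial quantizers.* For a radial quantizer, $\mathsf E[\tau_Y]\le c_K$, with equality if
$$\tau_{j+1}-\tau_j=\lambda_{K-j},\qquad j=1,\dots,K-1.\tag{5}$$
This follows by induction. Since $R$ is memoryless, the best value for a given $\tau_2$ is $e^{-\tau_2}(\tau_2+c_{K-1})$, and this is maximized at $\tau_2=\lambda_{K-1}$. Because $q_j\le e^{-(1+s)\tau_j}$, the quantizer (5) satisfies
$$\mathsf E[t_Y]\ge c_K.\tag{6}$$

*General quantizers.* Given any quantizer and any labeling of its cells, define $\tau_j$ by
$$e^{-(1+s)\tau_j}=\sum_{i\ge j}q_i,$$
and let $Y'$ be the output of the radial quantizer with these thresholds. Given $X=0$, the outputs $Y$ and $Y'$ have the same law. As in [4], the Neyman–Pearson lemma then yields
$$\Pr(Y\ge j)\le\Pr(Y'\ge j)=e^{-\tau_j}.\tag{7}$$

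To prove (2), label the cells so that $p_i/q_i$ is nondecreasing. Then
$$\frac{p_j}{q_j}\le\frac{\sum_{i\ge j}p_i}{\sum_{i\ge j}q_i}\le e^{s\tau_j},$$
so $D(p\|q)\le s\mathsf E[\tau_Y]\le s\mathsf E[\tau_{Y'}]\le sc_K$. Conversely, (6) gives $D(p\|q)\ge(1+s)c_K-\log K$ for the quantizer (5). Letting $s\to\infty$ proves (2).

**Lemma 1.** *Every $K$-level quantizer satisfies*
$$J\le sc_K+1+\log\Bigl(1+\frac K{1+s}\Bigr)-H(Y|W)\tag{8}$$
*and*
$$\Pr(R\le t_Y-u)\le\frac{Ke^{-su}}{1+s},\qquad u\ge0.\tag{9}$$

*Proof:* Label the cells so that $t_i$ is nondecreasing. By (7), $\mathsf E[t_Y]\le\mathsf E[t_{Y'}]$. With $\Delta_j=\tau_{j+1}-\tau_j$,
$$(1+s)t_j=(1+s)\tau_j+\log\frac1{1-e^{-(1+s)\Delta_j}}\le(1+s)\tau_j+\log\Bigl(1+\frac1{(1+s)\Delta_j}\Bigr).$$
Since $\Pr(Y'=j)\le\Delta_j$, we have $\mathsf E[1/\Delta_{Y'}]\le K$. Jensen's inequality now gives
$$(1+s)\mathsf E[t_Y]\le(1+s)c_K+\log\Bigl(1+\frac K{1+s}\Bigr),$$
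which together with (4) proves (8).

For (9), note that
$$e^{-(1+s)t_i}=q_i\ge(1+s)e^{-s(t_i-u)}\Pr(Y=i,\,R\le t_i-u).$$
Solve for the probability, use $t_i\ge0$, and sum over $i$. ∎

### B. Part 1)

We use the radial quantizer (5). Let $P_j(w)=\Pr(Y=j|W=w)$ and
$$\hat V=\mathsf E[V|W]=\frac{\sqrt s\,W}{1+s}.$$
Given $W$, the error $V-\hat V$ is $\mathcal{CN}(0,1/(1+s))$. A cell at distance $u$ from $\hat V$ thus has conditional probability at most $e^{-(1+s)u^2}$.

One cell contains $\hat V$. The boundary circles of the other cells that are nearest to $\hat V$ are distinct. Hence
$$\sum_j\sqrt{P_j(W)}\le1+\sum_{j=2}^K\exp\Bigl(-\frac{1+s}2\bigl(|\hat V|-\sqrt{\tau_j}\bigr)^2\Bigr).$$
The density of $|\hat V|$ is at most $\sqrt{2(1+s)/(es)}$, so each term of the last sum has mean at most $\sqrt{4\pi/(es)}<3/\sqrt s$. Consequently,
$$\mathsf E\bigl[P_Y(W)^{-1/2}\bigr]\le1+\frac{3K}{\sqrt s}.\tag{10}$$
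By Jensen's inequality, $H(Y|W)\le6K/\sqrt s$. Combining this with (4) and (6) gives
$$J\ge sc_K+c_K-\frac{6K}{\sqrt s}.$$
The choice $\sqrt s=12K/c_K$ yields the claimed bound. Finally, (8) shows that $\varlimsup_{s\to\infty}\sup_gJ/s\le c_K$, which is less than $\eta_{\rm dec}(K)$.

### C. Part 2)

We first rule out $s\le\epsilon_0K$, and then $s<\epsilon_1K^2$. In the remaining range we show that every good quantizer is asymptotically radial, and we compute $H(Y|W)$.

**Lemma 2.** *There is an $\epsilon_0>0$ such that, for all sufficiently large $K$, every $K$-level quantizer satisfies*
$$\frac Js\le1-\frac{2.01}K<c_K,\qquad 0<s\le\epsilon_0K.$$

*Proof:* By data processing, $D(p\|q)\le s-\log(1+s)$. Also, $I(Y;W)=\log(1+s)-I(V;W|Y)$. Thus, by (4),
$$s-J\ge I(V;W|Y).\tag{11}$$
We bound the right-hand side in three steps. The cells may be arbitrary Borel sets, so we cannot assume that they have small diameter.

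*Step 1.* Let $T$ be a square-integrable complex random variable independent of $N$, and let $T'$ be an independent copy of $T$. We claim that
$$I(T;T+N)\ge\alpha(T)\triangleq\mathsf E\bigl[1-e^{-|T-T'|^2/2}\bigr].\tag{12}$$
(Related pairwise bounds appear in [10].) By [11], $I(T;T+N)=\int_0^1\operatorname{mmse}(u)\,du$, where $\operatorname{mmse}(u)$ is the least mean-squared error in estimating $T$ from $\sqrt u\,T+N$. Let $\phi$ and $f_u$ be the densities of $N$ and $\sqrt u\,T+N$. Writing the posterior variance as half the mean-squared distance between two posterior samples, we obtain
$$\begin{aligned}\operatorname{mmse}(u)&=\frac12\mathsf E\Bigl[|T-T'|^2\int\frac{\phi(w-\sqrt uT)\,\phi(w-\sqrt uT')}{f_u(w)}\,dw\Bigr]\\&\ge\frac12\mathsf E\Bigl[|T-T'|^2e^{-u|T-T'|^2/2}\Bigr].\end{aligned}$$
The inequality holds because, by Cauchy–Schwarz, the inner integral is at least
$$\Bigl(\int\sqrt{\phi(w-\sqrt uT)\,\phi(w-\sqrt uT')}\,dw\Bigr)^2=e^{-u|T-T'|^2/2}.$$
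Integrating over $u$ proves (12).

*Step 2.* For every $\epsilon>0$ there is a $\delta>0$ such that, for every $T$, some point $a\in\mathbb C$ satisfies
$$\mathsf E\bigl[\min\{|T-a|^2,\delta^2\}\bigr]\le(1+\epsilon)\,\alpha(T).\tag{13}$$
To see this, choose first $\rho>0$ and then $\delta>0$ so small that $\theta\triangleq\delta^2/(1-e^{-\rho^2/2})$ is less than one and
$$\frac{e^{2\rho^2}}{1-\theta}+\theta\le1+\epsilon.$$
Write $\alpha=\alpha(T)$. If $\alpha\ge\delta^2$, then (13) is trivial. Otherwise, choose $a'$ with $\mathsf E[1-e^{-|T-a'|^2/2}]\le\alpha$, and let $\mathcal B=\{|T-a'|\le\rho\}$. By Markov's inequality,
$$\Pr(\mathcal B^c)\le\frac{\theta\alpha}{\delta^2}\le\theta.$$
Restricting the expectation in (12) to the event that both $T$ and $T'$ lie within $\rho$ of $a'$, and using $1-e^{-u}\ge ue^{-u}$, we get
$$\alpha\ge e^{-2\rho^2}\Pr(\mathcal B)^2\operatorname{Var}(T|\mathcal B).$$
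For $a=\mathsf E[T|\mathcal B]$, the left-hand side of (13) is therefore at most
$$\Pr(\mathcal B)\operatorname{Var}(T|\mathcal B)+\delta^2\Pr(\mathcal B^c)\le\Bigl(\frac{e^{2\rho^2}}{1-\theta}+\theta\Bigr)\alpha.$$

*Step 3.* Apply (12) and (13) to $T=\sqrt s\,V$ conditioned on each value of $Y$. This gives points $v_1,\dots,v_K$ such that
$$I(V;W|Y)\ge\frac s{1+\epsilon}\,\mathsf E\bigl[\min\{|V-v_Y|^2,\delta^2/s\}\bigr].\tag{14}$$
The disc $\{|v|\le M\}$ can be covered by $(1+2M\sqrt s/\delta)^2$ or fewer discs of radius $\delta/\sqrt s$. This number is at most $\epsilon K$ if $K\ge4/\epsilon$ and $s\le\epsilon_0K$, where $\epsilon_0=\epsilon\delta^2/(16M^2)$. Let $\Gamma$ consist of the centers of these discs and the points $v_i$. Then $|\Gamma|\le(1+\epsilon)K$, and the minimum in (14) is at least $\operatorname{dist}(V,\Gamma)^2$ whenever $|V|\le M$.

We now use Zador's theorem with Fejes Tóth's hexagonal constant [9, Th. 6.2 and Sec. 8]: for a bounded, compactly supported $f\ge0$ on the plane,
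$$\lim_{n\to\infty}\,n\inf_{|\Gamma|\le n}\int\operatorname{dist}(v,\Gamma)^2f(v)\,dv=\frac5{18\sqrt3}\Bigl(\int\sqrt f\Bigr)^2.$$
For $f(v)=\pi^{-1}e^{-|v|^2}$ restricted to $|v|\le M$, the limit equals
$$\frac{10\pi}{9\sqrt3}\bigl(1-e^{-M^2/2}\bigr)^2.$$
Since $10\pi/(9\sqrt3)>2.015$, we can fix $\epsilon$ and $M$ so that this limit exceeds $2.01(1+\epsilon)^2$. The lemma then follows from (11), (14) and (3). ∎

**Lemma 3.** *There is an $\epsilon_1>0$ such that, for all sufficiently large $K$, the inequality $J\ge sc_K$ implies $s\ge\epsilon_1K^2$.*

*Proof:* Suppose that $J\ge sc_K$. By Lemma 2, $s\ge\epsilon_0K\ge1$. Below, $C$ denotes constants that depend only on $\epsilon_0$. By (8),
$$H(Y|W)\le C.\tag{15}$$

By (4), $\mathsf E[t_Y]\ge sc_K/(1+s)$, so $\mathsf E[R-t_Y]\le\lambda_K+1/s$. Integrating (9) gives $\mathsf E[(t_Y-R)^+]\le K/s^2$. Hence
$$\mathsf E\bigl[(R-t_Y)^+\bigr]\le\lambda_K+\frac1s+\frac K{s^2},\tag{16}$$
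and $\mathsf E|R-t_Y|\le C/K$. The Laplace law maximizes differential entropy for a given absolute moment, so
$$I(Y;R)\ge h(R)-h(R-t_Y)\ge1-\log\bigl(2e\,\mathsf E|R-t_Y|\bigr)\ge\log K-C.\tag{17}$$

Given $R=r$, we have $W=\sqrt{sr}\,e^{i\Theta}+N$ with $\Theta$ uniform. The distance from $w$ to $\sqrt{sr}\,e^{i\vartheta}$ is at least $\sqrt{sr}\,|\sin(\vartheta-\arg w)|$. The conditional density of $W$ is thus at most
$$\frac1{2\pi^2}\int_0^{2\pi}e^{-sr\sin^2\vartheta}\,d\vartheta\le\frac1{\sqrt{sr}}.$$
It follows that
$$I(R;W)\le\log\bigl(\pi e(1+s)\bigr)-\frac12\mathsf E[\log(sR)]\le\frac12\log s+C.\tag{18}$$

Finally,
$$I(Y;R)\le I(Y,W;R)\le I(W;R)+H(Y|W).$$
Inserting (15), (17) and (18) yields $\log(K/\sqrt s)\le C$. ∎

The next two lemmas concern sequences, or subsequences, in which $K\to\infty$. We write $\Rightarrow$ for convergence in distribution and $o_P(1)$ for terms that tend to zero in probability. The variables $R$, $U$ and $G$ in the limits are independent.

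**Lemma 4.** *For each $K$, let $Y$ be the output of a $K$-level quantizer, let $u_1,\dots,u_K\ge0$, and put $S_K=K(R-u_Y)$. If*
$$\Pr(S_K<0)\to0\qquad\text{and}\qquad\varlimsup\,\mathsf E[S_K^+]\le2,$$
*then $(R,S_K)\Rightarrow(R,\,2e^{R/2}U)$.*

*Proof:* The pairs $(R,S_K)$ are tight. Consider a subsequence along which they converge in distribution to some $(R,S)$. Then $S\ge0$ and $\mathsf E[S]\le2$. Let $\nu_K$ put mass $1/K$ on each $u_i$. Passing to a further subsequence, we may assume that $\nu_K$ converges vaguely to a measure $\nu$ of mass at most one.

For continuous, compactly supported $f\ge0$,
$$\begin{aligned}\mathsf E[f(R,S_K)]&\le\sum_i\int_{\mathbb R}f\bigl(r,K(r-u_i)\bigr)e^{-r}\,dr\\&=\iint f(u+z/K,z)\,e^{-u-z/K}\,dz\,\nu_K(du).\end{aligned}$$
Taking limits shows that the law of $(R,S)$ is dominated by $e^{-r}\nu(dr)\,dz$. Since $R$ has a density, $\nu$ may be replaced here by its absolutely continuous part $n(r)\,dr$.

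Thus, for almost every $r>0$, the conditional density of $S$ given $R=r$ is at most $n(r)$. Its mean is then at least $1/(2n(r))$, with equality only for the uniform law on $[0,1/n(r)]$. By Cauchy–Schwarz,
$$2\ge\mathsf E[S]\ge\int_0^\infty\frac{e^{-r}}{2n(r)}\,dr\ge\frac{\bigl(\int_0^\infty e^{-r/2}\,dr\bigr)^2}{2\int_0^\infty n(r)\,dr}\ge2.$$
Equality must hold throughout. Hence $n(r)=e^{-r/2}/2$, and $S$ is conditionally uniform on $[0,2e^{R/2}]$. ∎

**Lemma 5.** *In the setting of Lemma 4, suppose that $s/K^2\to A\in(0,\infty)$. Let the widths $\Delta_i\in(0,\infty]$ satisfy $K\Delta_Ye^{-u_Y/2}=2+o_P(1)$, and put*
$$B_i(w)=\Pr(u_i\le R<u_i+\Delta_i\mid W=w).$$
*Then $\Pr(u_Y\le R<u_Y+\Delta_Y)\to1$, and $B_Y(W)\Rightarrow B$ for a positive random variable $B$ with $\mathsf E[-\log B]=F(A)$.*

*Proof:* By Lemma 4, $u_Y=R+o_P(1)$ and $(R-u_Y)/\Delta_Y\Rightarrow U$. This proves the first claim.

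Let $\kappa=\sqrt{2(1+s)}$ and $G_K=\kappa(|V|-|\hat V|)$. Given $W$, the variable $\kappa(V-\hat V)$ is $\mathcal{CN}(0,2)$, and $\kappa|\hat V|\to\infty$ in probability. The conditional distribution function of $G_K$ given $W$ is therefore uniformly within $o_P(1)$ of the standard Gaussian distribution function $\Phi$. Hence
$$B_Y(W)=\Phi\Bigl(\kappa\bigl(\sqrt{u_Y+\Delta_Y}-|\hat V|\bigr)\Bigr)-\Phi\Bigl(\kappa\bigl(\sqrt{u_Y}-|\hat V|\bigr)\Bigr)+o_P(1).$$

Next, $\kappa(V-\hat V)=-\sqrt2\,N+o_P(1)$, so
$$G_K=-\sqrt2\,\operatorname{Re}(NV^*)/|V|+o_P(1).$$
The leading term is standard Gaussian and independent of $V$, hence of $(R,S_K)$. With $d(r)=\sqrt{2Ae^r/r}$, Lemma 4 gives, jointly with $R$,
$$\kappa\bigl(\sqrt R-\sqrt{u_Y}\bigr)=\frac\kappa K\,\frac{S_K}{\sqrt R+\sqrt{u_Y}}\Rightarrow d(R)\,U.$$
Similarly, $\kappa(\sqrt{u_Y+\Delta_Y}-\sqrt{u_Y})=d(R)+o_P(1)$. We conclude that
$$B_Y(W)\Rightarrow B=\Phi\bigl(G-d(R)U+d(R)\bigr)-\Phi\bigl(G-d(R)U\bigr).$$
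For fixed $d$, the density of $G-dU$ at $z$ is $(\Phi(z+d)-\Phi(z))/d$. Thus $\mathsf E[-\log B\mid R]=\Psi(d(R))$, and averaging over $R$ gives $F(A)$. ∎

*Achievability.* Fix $A>0$, let $s=AK^2$, and use the quantizer (5). Take $u_j=\tau_j$ and $\Delta_j=\tau_{j+1}-\tau_j$, so that $B_j=P_j$. Then $S_K\ge0$ and $\mathsf E[S_K]=K\lambda_K\to2$.

It remains to check the condition on the widths. We have $\tau_j=\sum_{n=K-j+1}^{K-1}\lambda_n$. By (3), $\tau_j\le M$ implies $K-j+1\ge Ke^{-M}$. Hence, uniformly over such $j$,
$$\tau_j=2\log\frac K{K-j}+o(1),\qquad K\Delta_j=K\lambda_{K-j}=2e^{\tau_j/2}+o(1).$$
Since $\tau_Y\le R$, Lemma 5 applies. By (10), the variables $-\log P_Y(W)$ are uniformly integrable, so $H(Y|W)\to F(A)$. From (4) and (6) we now obtain
$$K^2\Bigl(\frac Js-c_K\Bigr)\ge\frac{c_K-H(Y|W)}A\to\frac{1-F(A)}A.$$
Maximizing over $A$ shows that $\varliminf K^2(\eta_{\rm dec}(K)-c_K)\ge\gamma$.

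*Bounds on $\gamma$.* Section V-B shows that $F(A)\le6/\sqrt A$, so $\gamma>0$. On the other hand, $\Psi(d)\ge\frac12\log(2\pi e/d^2)$ and $\mathsf E[\log R]>-0.58$. Hence
$$1-F(A)\le\frac12\log\frac{e^{2.58}A}\pi.$$
Dividing by $A$ and maximizing gives $\gamma\le e^{1.58}/(2\pi)<0.78$.

*Converse.* For each $K$, choose $s$ and a quantizer with
$$J/s\ge\max\{c_K,\ \eta_{\rm dec}(K)-K^{-3}\},$$
which is possible by Part 1). By Lemma 3, every subsequence has a further subsequence along which $s/K^2\to A\in[\epsilon_1,\infty]$. Along it, (8) gives
$$K^2\Bigl(\frac Js-c_K\Bigr)\le\frac{K^2}s\bigl(1+o(1)-H(Y|W)\bigr).\tag{19}$$
If $A=\infty$, the upper limit of the right-hand side is at most zero.

If $A<\infty$, take $u_i=t_i$ and $\Delta_i=2e^{t_i/2}/K$. The hypotheses of Lemma 4 hold by (9) and (16), so Lemma 5 applies. For every $i$,
$$\Pr(Y=i|W)\le B_i(W)+\Pr\bigl(R\notin[t_Y,t_Y+\Delta_Y)\bigm|W\bigr).$$
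The last term does not depend on $i$ and is $o_P(1)$. Thus, by Fatou's lemma for convergence in distribution,
$$\varliminf H(Y|W)\ge\varliminf\mathsf E\bigl[-\log\min\{1,B_Y(W)+o_P(1)\}\bigr]\ge F(A).$$
The upper limit of (19) is therefore at most $(1-F(A))/A\le\gamma$. Together with Lemma 3, this proves Part 2).

### D. Part 3)

The lower bound is contained in Part 1). For the upper bound we estimate the two terms of $J=D(p\|q)+I(Y;W)$ separately.

Label the cells so that $p_2\ge q_2$, and write $p_2=e^{-t}$. By (7), $q_2\ge e^{-(1+s)t}$, and $D(p\|q)$ is largest when equality holds. In that case $D(p\|q)$ vanishes at $s=0$, and its derivative in $s$ for fixed $t$ is
$$te^{-t}\frac{1-e^{-st}}{1-e^{-(1+s)t}}=te^{-t/2}\frac{\sinh(st/2)}{\sinh((1+s)t/2)}\le\min\Bigl\{\frac1e,\ \frac2e\,\frac s{1+s}\Bigr\}.$$
Here the first bound follows from the first expression, and the second from the convexity of $\sinh$ on $[0,\infty)$. Integrating, and using $\log(1+s)\ge2s/(2+s)$, we obtain
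$$D(p\|q)\le\begin{cases}\dfrac2e\,\dfrac{s^2}{2+s},&s\le1,\\[2mm]\dfrac{s+1-2\log2}e\le\dfrac se-0.14,&s\ge1.\end{cases}\tag{20}$$

For the second term we use a result of Kindler, O'Donnell and Witmer [12, Th. 3.1], which is in the spirit of Borell's theorem [13]. It states that, for $\rho$-correlated standard Gaussian vectors, among binary functions of the first vector with a given mean, indicators of half-spaces have the largest mutual information with the second.

To bound $I(Y;W)$ we may thus assume that $Y$ is a function of $V_1=\sqrt2\operatorname{Re}V$. Let $W_1=\sqrt2\operatorname{Re}W$. Since $h(V_1|Y)\ge h(V_1)-\log2$, the conditional entropy-power inequality gives $e^{2h(W_1|Y)}\ge2\pi e(1+s/4)$. Therefore
$$I(Y;W)\le\frac12\log\frac{1+s}{1+s/4}\le\frac{3s}{4(2+s)},\tag{21}$$
where the last step follows from $\log(a/b)\le(a-b)/\sqrt{ab}$ for $a\ge b>0$ and from $(1+s)(1+s/4)\ge(1+s/2)^2$.

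For $s\le1$, (20) and (21) yield
$$\frac Js\le\frac{2s/e+3/4}{2+s}\le\frac{2/e+3/4}3<0.496.$$
For $s\ge1$, they yield
$$\frac Js\le\frac1e+\frac3{4(2+s)}-\frac{0.14}s\le\frac1e+\frac18<0.493,$$
where the second step is equivalent to $0.125s^2-0.36s+0.28\ge0$, which holds for all $s$. This proves Part 3).

## VI. Proof of Theorem 2

We keep the notation $p_i$ and $q_i$. The log-likelihood ratio of $(H,\tilde Y)$ between the inputs $\xi$ and $0$ is
$$L=\frac{2\operatorname{Re}(\xi^*H^*\tilde Y)-|\xi H|^2}{\sigma^2}.$$

### A. Achievability

Let $\xi>0$, and let $\mathsf E_0$ denote expectation given $X=0$. Given $X=0$, the statistic $S=2\operatorname{Re}(H^*\tilde Y)/\sigma^2$ is Laplace with variance $2/\sigma^2$. Let $Y$ be the output of its best $K$-level mean-square quantizer. As $\xi\downarrow0$,
$$p_i=q_i\,\mathsf E_0\bigl[e^L\bigm|Y=i\bigr]=q_i\bigl(1+\xi\,\mathsf E_0[S|Y=i]+o(\xi)\bigr).$$
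Consequently,
$$D(p\|q)=\frac{\xi^2}2\,\mathsf E_0\bigl[\mathsf E_0[S|Y]^2\bigr]+o(\xi^2)=s(1-\mathsf D_K)+o(s),$$
which shows that $\eta_{\rm qu}(K)\ge1-\mathsf D_K$.

### B. Converse

Given $X=\xi$ and $H$, the variable $L$ is Gaussian with mean $s|H|^2$ and variance $2s|H|^2$. Averaging over $H$ gives
$$\mathsf E\bigl[e^{i\omega L}\bigr]=\frac1{1-i\omega s+\omega^2s}=\frac1{(1-i\omega a)(1+i\omega b)},$$
where $a,b>0$ satisfy $a-b=ab=s$. Thus $L$ is the difference of independent exponential random variables with means $a$ and $b$. Its density is at most $1/a$, and $a\ge\max\{s,\sqrt s\}$.

For an arbitrary quantizer, put $\ell_i=\log(p_i/q_i)$ and $\varphi(u)=u-1+e^{-u}$. Since $\mathsf E[L]=s$ and $\mathsf E[e^{\ell_Y-L}]=1$,
$$s-D(p\|q)=\mathsf E[\varphi(L-\ell_Y)].$$
The variable $\ell_Y$ takes at most $K$ values, so $|L-\ell_Y|\ge a/(4K)$ with probability at least $1/2$. Using $\varphi(u)\ge\min\{u^2,|u|\}/e$, we obtain
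$$s-D(p\|q)\ge\frac1{2e}\min\Bigl\{\frac{a^2}{16K^2},\ \frac a{4K}\Bigr\}\ge\frac s{32eK^2}.$$
Dividing by $s$ completes the proof of Theorem 2.
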